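\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Zn}{\bar{Z}_n}
\newcommand{\gr}{\mathrm{Gr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Confidence Sets for Extrinsic Means by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the non-asymptotic confidence sets which Hotz and Kelma found for extrinsic means on closed subsets of a sphere. Their constrained optimisation is replaced by one identity, which shows that the acceptance region of Chebyshev's inequality is a rescaled copy of their ball. On Grassmann manifolds, one summation by parts replaces both the Hoffman--Wielandt and the Davis--Kahan theorem. It also gives a smaller radius, which is the best possible for this construction.
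\end{abstract}

\section{Introduction and notation}

Directions, axes and many kinds of shapes can be represented as unit vectors in a Euclidean space. Their average will usually not be an object of the same kind, and so one reports the nearest object which is. This note is concerned with the accuracy of that estimate for a fixed sample size and an arbitrary distribution.

Fix a non-empty closed subset $M$ of the unit sphere $S^k\subset\R^{k+1}$. Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ with values in $M$, and put $\Zn=\frac1n\sum_{i=1}^n Z_i$. We write $B_r(p)$ for the open Euclidean ball with centre $p$ and radius $r$, $\pi(x)$ for the set of points of $M$ nearest to $x$, and $\pi(X)=\bigcup_{x\in X}\pi(x)$. The \emph{extrinsic population mean} and the \emph{extrinsic sample mean} are the sets
\[ \mu=\pi(\E Z)\qquad\text{and}\qquad\hat\mu_n=\pi(\Zn). \]
For $\nu\in M$ one has $\|x-\nu\|^2=\|x\|^2+1-2\langle x,\nu\rangle$. Hence these sets consist of the minimisers over $M$ of $\E\|Z-\nu\|^2$ and of $\sum_i\|Z_i-\nu\|^2$, respectively, and
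\begin{equation}\label{scale}
\pi(x)=\argmax_{\nu\in M}\,\langle x,\nu\rangle,\qquad\text{so that}\qquad \pi(0)=M,\qquad \pi(cx)=\pi(x)\quad\text{for }c>0.
\end{equation}
Throughout, $\alpha\in(0,1)$ is fixed, and
\[ t=\frac1{\alpha n},\qquad \varepsilon(p)=\sqrt{t\,(1+t-\|p\|^2)},\qquad \varepsilon_n=\varepsilon(\Zn). \]
Note that $0<\varepsilon_n\le\sqrt{t(1+t)}$.

Following work on the circle \citep{Hot,HKW}, \citet[Proposition~2 and Corollary~3]{HK} obtained the following main result: for every such $M$,
\[ \mu\subseteq\pi\bigl(B_{\varepsilon_n}(\Zn)\bigr)\qquad\text{with probability at least }1-\alpha. \]
Their proof, the only one I know of, starts from the region for $\E Z$ given by Chebyshev's inequality. It maximises the angle to $\Zn$ over the boundary of that region by differentiation, and converts the maximal angle into a radius. They describe the region as not being a ball. In fact it is one, with centre $\Zn/(1+t)$, and multiplying it by $1+t$ gives exactly $B_{\varepsilon_n}(\Zn)$. In view of \eqref{scale}, nothing more is needed (Theorem~\ref{main}). The idea of solving such a quadratic inequality for the unknown mean goes back to the binomial interval of \citet{Wil}.

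We also derive the two explicit forms of the result. For spheres this is done in Section~\ref{sphere}. For the Grassmann manifold of $m$-dimensional subspaces, $\Zn$ is a Hermitian matrix; let $\hat\gamma_n$ be the gap between its $m$-th and $(m+1)$-st largest eigenvalues. When $\hat\gamma_n\ge\sqrt2\,\varepsilon_n$, Hotz and Kelma use the theorems of \citet{HW} and \citet{DK} to obtain a confidence ball around $\hat\mu_n$ with radius $\delta_n$. Section~\ref{grassmann} uses neither theorem and obtains, under the same condition, the radius $\rho_n$, where
\begin{equation}\label{radii}
\delta_n=\frac{\sqrt2\,\varepsilon_n}{\hat\gamma_n-\varepsilon_n},\qquad
\rho_n^2=\frac1m\Bigl(1-\sqrt{1-2\varepsilon_n^2/\hat\gamma_n^2}\Bigr)<\frac{\delta_n^2}{m}.
\end{equation}
Section~\ref{shapes} compares the two radii on their example, and Section~\ref{discussion} contains closing comments.

\section{Confidence sets on closed subsets of a sphere}\label{general}

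Independence and $\|Z\|=1$ give
\begin{equation}\label{variance}
\E\|\Zn-\E Z\|^2=\frac{1-\|\E Z\|^2}{n}.
\end{equation}
If $\|\E Z\|<1$, Markov's inequality therefore yields
\begin{equation}\label{markov}
\Prob\bigl(\E Z\in C(\Zn)\bigr)\ge1-\alpha,\qquad\text{where}\quad C(p)=\bigl\{q:\|p-q\|^2<t\,(1-\|q\|^2)\bigr\}.
\end{equation}
This first step is that of Hotz and Kelma, and $C(p)$ is their set $C(p,\alpha n)$.

\begin{prop}\label{ball}
Whenever $\|p\|^2\le1+t$,
\[ (1+t)\,C(p)=B_{\varepsilon(p)}(p),\qquad\text{and hence}\qquad\pi\bigl(C(p)\bigr)=\pi\bigl(B_{\varepsilon(p)}(p)\bigr). \]
\end{prop}

\begin{proof}
For every $q$,
\[ \|p-(1+t)q\|^2-t\,(1+t-\|p\|^2)=(1+t)\bigl(\|p-q\|^2-t\,(1-\|q\|^2)\bigr), \]
as both sides expand to $(1+t)\bigl(\|p\|^2-2\langle p,q\rangle+(1+t)\|q\|^2-t\bigr)$. Comparing signs gives the first claim, and \eqref{scale} gives the second.
\end{proof}

\begin{thm}[Hotz and Kelma]\label{main}
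With probability at least $1-\alpha$, the ball $B_{\varepsilon_n}(\Zn)$ contains a positive multiple of $\E Z$, and then
\[ \mu\subseteq\pi\bigl(B_{\varepsilon_n}(\Zn)\bigr)=\pi\bigl(C(\Zn)\bigr). \]
The ball contains $0$ precisely when $\|\Zn\|^2<t$, and its projection is then all of $M$.
\end{thm}

\begin{proof}
If $\|\E Z\|<1$, take the multiple $(1+t)\,\E Z$ and use \eqref{markov} and Proposition~\ref{ball}. If $\|\E Z\|=1$, then $\E Z$ is almost surely the centre of the ball, by \eqref{variance}. The inclusion follows from \eqref{scale}. Finally, the ball contains $0$ if and only if $C(\Zn)$ does, which means $\|\Zn\|^2<t$; and $\pi(0)=M$.
\end{proof}

\begin{rem}
For $M=\{-1,1\}$, the map $q\mapsto(1+q)/2$ turns $C(\Zn)$ into Wilson's interval, with $\alpha^{-1/2}$ in place of the normal quantile. The factor $1/(1+t)$ is the familiar shrinkage of the midpoint of that interval towards $\frac12$.
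\end{rem}

This completes the proof of the main result. The next two sections make the projection explicit. Only to bound the probability of an uninformative set, we shall use the bounded differences inequality of \citet{McD}: if changing one argument of a measurable function $f:M^n\to\R$ changes its value by at most $c$, then $W=f(Z_1,\dots,Z_n)$ satisfies
\begin{equation}\label{mcd}
\Prob(W\ge\E W+u)\le\exp\bigl(-2u^2/(nc^2)\bigr)\qquad\text{for all }u\ge0.
\end{equation}
These tail estimates follow the same route as in \citet{HK}.

\section{Confidence sets on spheres}\label{sphere}

For $M=S^k$, \eqref{scale} shows that $\pi(x)$ is the single point $x/\|x\|$ unless $x=0$. From now on we identify one-point sets with their elements.

\begin{prop}\label{cap}
The $(1-\alpha)$-confidence set $D=\pi(C(\Zn))$ has the following properties.
\begin{enumerate}[(i)]
\item If $\|\Zn\|^2\ge t$, then $D$ consists of the points whose angle with $\hat\mu_n$ is less than $\arcsin(\varepsilon_n/\|\Zn\|)$. If not, $D=S^k$.
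\item If $\E Z=0$, then $\Prob(\|\Zn\|^2\ge t)\le\alpha$.
\item If $\E Z\ne0$, then
\[ \Prob(\|\Zn\|\le s)\le\exp\bigl(-\tfrac n2(\|\E Z\|-s)^2\bigr)\qquad\text{for }0\le s\le\|\E Z\|. \]
Moreover, $\Prob(D=S^k)$ decays exponentially in $n$, and the angle in (i) is $O_{\Prob}(n^{-1/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), Theorem~\ref{main} settles the case $\|\Zn\|^2<t$. In the other case $0\notin B_{\varepsilon_n}(\Zn)$, so a unit vector $x$ lies in $D$ exactly if the ray from $0$ through $x$ meets this ball. Let $\varphi$ be the angle between $x$ and $\Zn$. The distance from $\Zn$ to the ray is $\|\Zn\|\sin\varphi$ if $\varphi$ is acute, and $\|\Zn\|\ge\varepsilon_n$ otherwise. This gives (i).

Part (ii) is Theorem~\ref{main} for $\E Z=0$.

For (iii), apply \eqref{mcd} to $W=-\langle\Zn,\mu\rangle\ge-\|\Zn\|$, with $c=2/n$ and $\E W=-\|\E Z\|$. Taking $s=\sqrt t$ for large $n$ gives the exponential decay. The order of the angle follows from $\varepsilon_n=O(n^{-1/2})$, since $\|\Zn\|\to\|\E Z\|>0$ in probability by \eqref{variance}.
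\end{proof}

\begin{rem}
This is Proposition~6 of \citet{HK}, with (i) in its arc length form. The tail bound displayed there is the case $s=t$, and requires $t\le\|\E Z\|$.
\end{rem}

\section{Confidence sets on Grassmann manifolds}\label{grassmann}

Let $\K$ be $\R$ or $\CC$, and let $1\le m<N$. The Hermitian $N\times N$ matrices over $\K$ form a Euclidean space with $\langle A,B\rangle=\tr(AB)$, so $\|\cdot\|$ is now the Frobenius norm. The Veronese--Whitney embedding identifies $\gr(m,\K^N)$ with the closed subset
\[ M=\bigl\{P/\sqrt m: P\text{ is an orthogonal projection of rank }m\bigr\} \]
of its unit sphere, and distances on $M$ are measured in this norm. The diameter of $M$ is at most $\sqrt2$, because $\tr(PQ)=\|PQ\|^2\ge0$ for orthogonal projections $P,Q$. The projective spaces are the case $m=1$.

Let $A$ be Hermitian, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and corresponding orthonormal eigenvectors $u_1,\dots,u_N$. Put
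\[ \gamma(A)=\lambda_m-\lambda_{m+1},\qquad P_i=u_1u_1^*+\dots+u_iu_i^*, \]
and call $P_m$ a \emph{leading projection} of $A$. All the perturbation theory we need is the following analogue of the law of cosines.

\begin{prop}\label{cosines}
If $P$ and $Q$ are leading projections of Hermitian matrices $A$ and $B$, then
\begin{equation}\label{cos}
\|A-B\|^2\ge\tfrac12\bigl(\gamma(A)-\gamma(B)\bigr)^2+\gamma(A)\gamma(B)\,\|P-Q\|^2.
\end{equation}
Furthermore, $P/\sqrt m\in\pi(A)$, and this is the only point of $\pi(A)$ if and only if $\gamma(A)>0$.
\end{prop}

\begin{proof}
Let $\sigma_j$ and $Q_j$ be to $B$ what $\lambda_i$ and $P_i$ are to $A$, with $P_m=P$ and $Q_m=Q$. Set $a_i=\lambda_i-\lambda_{i+1}$ and $b_j=\sigma_j-\sigma_{j+1}$, where $\lambda_{N+1}=\sigma_{N+1}=0$. Then $\lambda_l=\sum_{i\ge l}a_i$ and $A=\sum_ia_iP_i$, and likewise for $B$. Hence
\[ \sum_{l=1}^N\lambda_l\sigma_l-\tr(AB)=\sum_{i,j=1}^Na_ib_j\bigl(\min(i,j)-\tr(P_iQ_j)\bigr). \]
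The terms with $i=N$ or $j=N$ vanish, since $P_N=Q_N=I$. The others are non-negative, since there $a_i,b_j\ge0$ and $\tr(P_iQ_j)\le\min(\tr P_i,\tr Q_j)$. Keeping only the term $i=j=m$, in which $m-\tr(PQ)=\frac12\|P-Q\|^2$, we get
\begin{equation}\label{trace}
\sum_l\lambda_l\sigma_l-\tr(AB)\ge\tfrac12\gamma(A)\gamma(B)\,\|P-Q\|^2.
\end{equation}
This proves \eqref{cos}, because
\[ \|A-B\|^2=\sum_l(\lambda_l-\sigma_l)^2+2\Bigl(\sum_l\lambda_l\sigma_l-\tr(AB)\Bigr) \]
and, by $x^2+y^2\ge\frac12(x-y)^2$, the terms $l=m,m+1$ of the first sum add up to at least $\frac12(\gamma(A)-\gamma(B))^2$.

Now let $B=Q$ be any orthogonal projection of rank $m$. Then \eqref{trace} reads
\begin{equation}\label{curv}
\tr(AP)-\tr(AQ)\ge\tfrac12\gamma(A)\,\|P-Q\|^2.
\end{equation}
By \eqref{scale}, $P/\sqrt m$ lies in $\pi(A)$ and is its only point if $\gamma(A)>0$. If $\gamma(A)=0$, exchanging $u_m$ and $u_{m+1}$ gives a second point.
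\end{proof}

Summation by parts is a classical way of proving the trace inequality of \citet{vN}; here one term of the remainder is kept, and I claim no priority for the resulting inequality. Without that term one gets the Hoffman--Wielandt inequality for Hermitian matrices. The special case \eqref{curv} is the curvature lemma of \citet[Lemma~4.2]{VL}, who already used it as a substitute for the Davis--Kahan theorem; see also \citet{YWS} for bounds involving a single gap. Together with the Cauchy--Schwarz inequality, \eqref{curv} gives the radius $2\varepsilon_n/(\sqrt m\,\hat\gamma_n)$, which exceeds $\delta_n$ when $m=1$ and $\varepsilon_n/\hat\gamma_n$ is small. This is why we use \eqref{cos}.

\begin{prop}\label{projball}
Let $\gamma(A)\ge\sqrt2\,\varepsilon>0$. Then for every $B\in B_\varepsilon(A)$ the set $\pi(B)$ is a single point, and
\[ \|\pi(A)-\pi(B)\|^2<\frac1m\Bigl(1-\sqrt{1-2\varepsilon^2/\gamma(A)^2}\Bigr). \]
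\end{prop}

\begin{proof}
Write $r=\gamma(A)$, $s=\gamma(B)\ge0$ and $w=\sqrt{r^2-2\varepsilon^2}$. By \eqref{cos},
\[ 0\le2rs\,\|P-Q\|^2<2\varepsilon^2-(r-s)^2=2s(r-w)-(s-w)^2\le2s(r-w). \]
This forces $s>0$, so $\pi(B)=Q/\sqrt m$. Now divide by $2rsm$.
\end{proof}

\begin{prop}\label{grconf}
Put $\hat\gamma_n=\gamma(\Zn)$. If $\hat\gamma_n\ge\sqrt2\,\varepsilon_n$, let $D=M\cap B_{\rho_n}(\hat\mu_n)$ with $\rho_n$ as in \eqref{radii}; if not, let $D=M$.
\begin{enumerate}[(i)]
\item The set $D$ contains $\pi(C(\Zn))$, and so covers $\mu$ with probability at least $1-\alpha$. Whenever $\hat\gamma_n\ge\sqrt2\,\varepsilon_n$,
\[ \sqrt m\,\rho_n\le\sqrt2\,\varepsilon_n/\hat\gamma_n<\delta_n. \]
\item If $\mu$ has more than one point, then $\Prob(\hat\gamma_n<\sqrt2\,\varepsilon_n)\ge1-\alpha$.
\item If $\mu$ is a single point, then
\[ \beta_n=\sqrt{n/2}\;\gamma(\E Z)-\sqrt{(1+t)/\alpha}-\sqrt{1-\|\E Z\|^2} \]
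grows like $\sqrt n$, and $\Prob(\hat\gamma_n<\sqrt2\,\varepsilon_n)\le\exp(-\beta_n^2)$ as soon as $\beta_n\ge0$. Moreover, $\rho_n=O_{\Prob}(n^{-1/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from Theorem~\ref{main}, Proposition~\ref{projball} and the inequality $1-\sqrt{1-x}\le x$ on $[0,1]$.

For (ii), Theorem~\ref{main} and \eqref{scale} show that, with probability at least $1-\alpha$, the ball $B_{\varepsilon_n}(\Zn)$ contains a matrix whose projection is $\mu$. By Proposition~\ref{projball}, this is impossible if $\hat\gamma_n\ge\sqrt2\,\varepsilon_n$.

For (iii), put $W=\|\Zn-\E Z\|$. Proposition~\ref{cosines} gives $\gamma(\E Z)>0$ and $|\hat\gamma_n-\gamma(\E Z)|\le\sqrt2\,W$. Hence $\hat\gamma_n<\sqrt2\,\varepsilon_n$ implies
\[ W>\frac{\gamma(\E Z)}{\sqrt2}-\sqrt{t(1+t)}=\frac{\sqrt{1-\|\E Z\|^2}+\beta_n}{\sqrt n}\ge\E W+\frac{\beta_n}{\sqrt n}, \]
where the last step uses \eqref{variance}. Apply \eqref{mcd} with $c=\sqrt2/n$, which the bound on the diameter of $M$ permits. Finally, $W\to0$ and thus $\hat\gamma_n\to\gamma(\E Z)$ in probability, so the order of $\rho_n$ follows from (i).
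\end{proof}

\begin{rem}
Proposition~\ref{grconf} strengthens Proposition~12 of \citet{HK}, whose proof gives the radius $\delta_n$ and, for $\beta_n\ge0$, the bound $\exp(-\beta_n^2/2)$. At two places we read their statement as their proof does. The ball of radius $\delta_n$ contains $\pi(C(\Zn))$, rather than being equal to it. And the term printed as $1-\|\E Z\|$ in their tail bound stands for $1-\|\E Z\|^2$.
\end{rem}

\begin{rem}\label{sharp}
The radius in Proposition~\ref{projball} cannot be reduced for any admissible $A$ and $\varepsilon$. Rotate the pair $u_m,u_{m+1}$ in its plane by an angle $\theta$ with $0\le\theta<45^\circ$. In the new basis, $A$ is diagonal except for two entries of modulus $\frac12\gamma(A)\sin2\theta$; delete them to obtain $B$. The $m$-th and $(m+1)$-st diagonal entries are $\frac12(\lambda_m+\lambda_{m+1}\pm\gamma(A)\cos2\theta)$. They are distinct and lie in $[\lambda_{m+1},\lambda_m]$, so the first $m$ vectors of the new basis give the leading projection of $B$. Therefore
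\[ \|A-B\|=\frac{\gamma(A)\sin2\theta}{\sqrt2},\qquad\|\pi(A)-\pi(B)\|^2=\frac{1-\cos2\theta}{m}, \]
and the bound is approached as $\sin2\theta$ increases to $\sqrt2\,\varepsilon/\gamma(A)$.
\end{rem}

\section{Application to projective shapes}\label{shapes}

For $m=1$, two lines at angle $\theta$ have distance $\sqrt{1-\cos2\theta}$. If $\hat\gamma_n\ge\sqrt2\,\varepsilon_n$, the set $D$ of Proposition~\ref{grconf} thus consists of the lines whose angle with $\hat\mu_n$ is less than
\[ \tfrac12\arcsin\bigl(\sqrt2\,\varepsilon_n/\hat\gamma_n\bigr), \]
an expression of the form known from the $\sin2\theta$ theorem of \citet{DK}.

\citet[Section~5]{HK} simulate $n=100$ projective shapes in $\R\mathrm{P}^2$ and report $\delta_{100}=0.3713$. By \eqref{radii}, this corresponds to $\varepsilon_{100}/\hat\gamma_{100}\approx0.208$, and hence to $\rho_{100}\approx0.210$. For the same data and the same level, the angular radius falls from about $15.2^\circ$ to about $8.6^\circ$.

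\section{Discussion}\label{discussion}

The theorem of Hotz and Kelma rests on Markov's inequality, one quadratic identity and the invariance of $\pi$ under scaling. Its explicit form on Grassmann manifolds needs, in addition, the spectral theorem and a summation by parts.

The sets remain conservative. However, Proposition~\ref{ball} is an equality, the cap in Proposition~\ref{cap} is exact, and by Remark~\ref{sharp} no smaller ball around $\hat\mu_n$ contains the projected region on a Grassmann manifold. Smaller confidence balls around $\hat\mu_n$ would therefore require a better probabilistic input than \eqref{markov}.

\end{document}
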